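\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\inv}{inv}

\title{Robustness of Stable Matchings Beyond \#P-Hardness:\\ Parameterized Counting and Inapproximability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boehmer and Boehmer measure the robustness of a stable matching, pair, or agent by counting the \textsc{Stable Marriage} instances, $\ell$ swaps or deletions away from a given one, in which it is not stable. Their main theorems show that such counts are \#P-hard to compute. We strengthen these theorems and classify all eight of their counting problems with respect to the parameter $\ell$.

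For matchings under swaps in a market with $n$ agents, we give a $2^{\bigO(\ell)}n^{\bigO(1)}$-time algorithm. Under the Exponential Time Hypothesis (ETH), time $2^{o(n+\ell)}$ is impossible even if everybody is matched to their first choice. For pairs and agents, counting is \#W[1]-hard, and ETH excludes time $f(\ell)n^{o(\ell)}$. It is NP-hard to approximate the number of deletion sets that destabilize a pair or an agent within $2^{cn}$ for some $c>0$, and the probability that a matching is stable at swap distance exactly $\ell$ within $2^{n^{1-\varepsilon}}$ for every $\varepsilon>0$. In contrast, a smallest deletion set that destabilizes a pair can be found in cubic time.
\end{abstract}

\begin{table}[t]
\centering
\resizebox{\textwidth}{!}{
\begin{tabular}{rl|c|c|c}
& & Matching & Blocking pairs & Pair and Agent\\
\midrule
\textsc{Swap} & exact & $2^{\Theta(\ell)}n^{\bigO(1)}$ (Th.~\ref{t:fpt}, \ref{t:low}) & $2^{\Theta(\ell)}n^{\bigO(1)}$ (Th.~\ref{t:fpt}, \ref{t:low}) & \#W[1]-h., $n^{\Theta(\ell)}$ (Th.~\ref{t:w1})\\
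& approximate & $2^{n^{1-\varepsilon}}$ is NP-h.$^\dagger$ (Th.~\ref{t:apxswap}) & $-$ & $-$\\
\midrule
\textsc{Delete} & exact & \#W[1]-h. (Pr.~\ref{p:md}) & \#W[1]-h. (Pr.~\ref{p:md}) & \#W[1]-h., $n^{\Theta(\ell)}$ (Th.~\ref{t:w1})\\
& approximate & $-$ & $-$ & $2^{cn}$ is NP-h. (Th.~\ref{t:apxdel})
\end{tabular}}
\caption{Results on the counting problems for $n$ agents and distance $\ell$. Lower bounds on running times assume ETH. The entry marked $\dagger$ counts the profiles in which the matching \emph{is} stable.}
\label{tab}
\end{table}

\section{Introduction}
A matching between the two sides of a market is stable if no two agents would rather be together than keep what they have \cite{GS}. This property refers to one snapshot of the market. Once agents revise their rankings or leave, a stable matching may acquire blocking pairs, and a pair that was part of a stable matching may no longer be part of any.

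Boehmer and Boehmer \cite{BB} proposed two ways to quantify this risk. The worst-case measure is the least number of swaps in preference lists, or deletions of agents, that make a given matching, pair, or agent unstable. The average-case measure is the probability of stability in a uniformly random instance at distance $\ell$, and evaluating it is a counting problem. Their main theorems state that \textsc{\#Matching-Swap-Robustness} and \textsc{\#Pair/Agent-Delete-Robustness} are \#P-hard.

These theorems leave room for efficient algorithms when $\ell$ is small or when an approximate count is enough. Moreover, the reduction for swaps uses a matching that is unstable from the start, so it does not cover the intended use of the measure. Boehmer and Boehmer ask whether their counting problems are \#W[1]-hard for the parameter $\ell$. They also leave open one decision problem, \textsc{Pair-Delete-Robustness}.

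\paragraph{Our Contributions.}
We strengthen both theorems and answer both questions; Table~\ref{tab} lists the counting results. In Section~\ref{s:dec}, we solve \textsc{Pair-Delete-Robustness} in $\bigO(n^3)$ time, where $n$ is the number of agents.

In Section~\ref{s:count}, we first show that \textsc{\#Matching-Swap-Robustness} stays \#P-hard when the matching gives every agent their first choice, and is thus the unique stable matching. Under ETH, this case cannot be solved in $2^{o(n+\ell)}$ time. We match the bound by an algorithm that runs in $2^{\bigO(\ell)}n^{\bigO(1)}$ time on all instances and returns the whole distribution of the number of blocking pairs. So two of the eight counting problems of \cite{BB} are fixed-parameter tractable. We prove that the other six are \#W[1]-hard. For the four that concern pairs and agents, the exponent of $n^{\bigO(\ell)}$-time exhaustive search is optimal up to a constant factor under ETH.

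We then turn to approximation. For some $c>0$, it is NP-hard to approximate \textsc{\#Pair/Agent-Delete-Robustness} within a factor of $2^{cn}$, although the count is at most $2^n$ and the decision problems are in P. For matchings under swaps, the probability of \emph{instability} has a fully polynomial-time randomized approximation scheme (FPRAS) \cite{BB}. We show that the probability of \emph{stability} at distance exactly $\ell$ is NP-hard to approximate within $2^{n^{1-\varepsilon}}$. This last reduction uses either an initially unstable matching or a very large $\ell$.

\paragraph{Related Work.}
Besides \cite{BB}, the closest work is the study of bribery and control by Boehmer, Bredereck, Heeger, and Niedermeier \cite{BBHN}. They make a pair stable by a minimum number of deletions in polynomial time, and prove W[1]-hardness of this task for swaps and additions. Their destructive variant asks for one stable matching that avoids the pair, whereas here all stable matchings must avoid it. Our decision algorithm applies their truncation technique twice. We also borrow their dummy agents and their idea of binding an agent until a change releases it. Chen and Schlotter \cite{CS} extend the deletion algorithm to roommates and give pointers to further work on control, including weighted and destructive variants. Chen, Skowron, and Sorge \cite{CSS} study matchings that withstand adversarial swaps. These papers treat decision and optimization problems.

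On the counting side, Aziz et al.\ \cite{Aziz} study stability probabilities in other models of uncertainty, and Boehmer et al.\ \cite{BBFN} study parameterized counting for swaps in elections. The swap reduction of \cite{BB} puts stable profiles in bijection with the independent sets of a bipartite graph. Approximating their number is therefore \#BIS-hard in the sense of \cite{DGGJ}, which is not known to imply NP-hardness.

Our counting algorithm computes the logarithm of a generating function from connected pieces. This is the idea of the cluster expansion \cite{KP}, which Patel and Regts \cite{PR} used algorithmically on graphs of bounded degree; see \cite{CDFGL} for related parameterized counting results. Our reductions use polynomial interpolation \cite{Val} and the amplification of solution counts by gadgets \cite{JVV}.

\section{Preliminaries}\label{s:pre}
A \textsc{Stable Marriage} (SM) instance $\I$ consists of men and women, $n$ agents in total, and a \emph{profile} in which each agent $a$ strictly ranks the $n_a$ agents of the other gender. We write $M(a)$ for the partner of $a$ in a matching $M$. A man and a woman \emph{block} $M$ if each of them is unassigned or prefers the other to their partner, and $M$ is \emph{stable} if no pair blocks it. A pair is \emph{stable} if it belongs to a stable matching, and an agent is \emph{stable} if it is assigned in one. Deleting a set $D$ of agents gives the instance $\I-D$.

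Our theorems concern complete lists, but some proofs pass through \emph{incomplete} lists. There, acceptability is mutual, and only acceptable pairs can be matched or block. In both settings, a stable matching can be found in $\bigO(n^2)$ time \cite{GS}, and all stable matchings assign the same agents \cite{GSo}. So any one stable matching reveals which agents are stable.

A \emph{swap} exchanges two adjacent entries of a list. An \emph{inversion} of a profile consists of an agent and two entries that its list orders differently than in $\I$. The swap distance from $\I$ equals the number of inversions. If two entries whose positions in $\I$ differ by $t$ are inverted, then the list has at least $t$ inversions, since each entry between them is inverted with one of the two. The following problems are from \cite{BB}.

\medskip
\noindent\textsc{\#Matching/Pair/Agent-Swap [Delete]-Robustness}\\
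\textbf{Input:} An SM instance $\I$, an integer $\ell$, and a matching, a pair, or an agent.\\
\textbf{Output:} The number of instances at swap distance exactly $\ell$ from $\I$ [obtained by deleting exactly $\ell$ agents] in which the given object is not stable.
\medskip

A designated agent and the members of a designated pair cannot be deleted. A designated matching is restricted to its surviving pairs. In the two \textsc{\#Blocking Pairs} problems, we are given a matching and an integer $\beta$, and we count the instances in which at least $\beta$ pairs block it; $\beta=1$ gives the \textsc{\#Matching} problems. The decision problems, written without \#, ask whether such an instance exists at distance at most $\ell$.

We write $[t]=\{1,\dots,t\}$, and $[q^t]F$ for a coefficient of a power series $F$. The orders of $t$ entries, counted by inversions, have the generating function $[t]_q!=\prod_{i=1}^t(1+q+\dots+q^{i-1})$. Thus there are $[q^\ell]\prod_a[n_a]_q!$ profiles at swap distance $\ell$. For deletions, the total is a binomial coefficient. In exact counting it therefore does not matter whether we count stable or unstable instances.

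\paragraph{Known Hardness Results.}
ETH states that, for some $\eta>0$, \textsc{3-SAT} with $v$ variables cannot be solved in $\bigO(2^{\eta v})$ time. Hardness for \#P and \#W[1] refers to polynomial-time and parameterized Turing reductions, respectively. To approximate $x$ within $\rho$ is to return a value between $x/\rho$ and $\rho x$. We use the NP-hardness of \textsc{Clique} and the following results on graphs $G=(V,E)$.
\begin{itemize}
\item[(H1)] Counting independent sets in bipartite graphs is \#P-hard \cite{PB}. Under ETH, there is a constant $\Delta$ such that it cannot be done in $2^{o(|V|)}$ time for maximum degree at most $\Delta$ \cite[Theorem~3]{BDR}.
\item[(H2)] Counting $k$-cliques is \#W[1]-hard for the parameter $k$ \cite{FG}. Under ETH, it cannot be done in $f(k)|V|^{o(k)}$ time for any computable $f$ \cite{CHKX}.
\item[(H3)] There is a $\delta>0$ such that, given $k$ and a graph of maximum degree three, it is NP-hard to distinguish vertex cover number at most $k$ from vertex cover number at least $k+\delta|V|$ \cite{BK}.
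\end{itemize}

\paragraph{Two Tools for Swaps.}
Both tools are proved in Appendix~\ref{a:pre}. The first is a standard factorization that removes irrelevant swaps from a count.

\begin{lemma}\label{l:block}
For each agent $a$, fix a possibly empty block $B_a$ of consecutive entries of its list. Let $\sigma$ be a tuple of orders of these blocks, with $\inv(\sigma)$ inversions in total. The profiles that induce $\sigma$, counted by swap distance, have the generating function $q^{\inv(\sigma)}C(q)$, where $C(q)=\prod_a [n_a]_q!/[|B_a|]_q!$ has constant term $1$.
\end{lemma}

The second is the dummy gadget of \cite{BBHN}. To \emph{add $r$ dummy couples} is to add men $d_i$ and women $d'_i$, $i\in[r]$, whose lists begin with
\[
d_i: d'_i\succ d'_{i+1}\succ\dots\succ d'_{i+r-1},\qquad d'_i: d_i\succ d_{i+1}\succ\dots\succ d_{i+r-1},
\]
where indices are taken modulo $r$. The other agents may rank the dummies anywhere.

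\begin{lemma}\label{l:dummy}
After fewer than $r$ swaps, no dummy is in a blocking pair of a matching that contains all pairs $\{d_i,d'_i\}$. Moreover, the restrictions of stable matchings to the non-dummies are exactly the stable matchings of the instance without the dummies, and no stable matching pairs a dummy with a non-dummy.
\end{lemma}

\section{Complexity of Decision Variants}\label{s:dec}
The algorithm of \cite[Theorem~4]{BBHN} for making a pair stable rests on two facts. We state them for an instance $\J$ with incomplete lists and prove them in this form in Appendix~\ref{a:dec}.

\begin{lemma}\label{l:def}
Let $B$ be a set of agents. The minimum number of deletions after which all remaining agents of $B$ are stable equals the number of agents of $B$ that are not stable in $\J$. Deleting these agents attains the minimum.
\end{lemma}

To \emph{cut $b$ at $a$} is to make every agent that $b$ ranks below $a$ unacceptable to $b$, and vice versa. For an acceptable pair $p=\{m,w\}$, let $B_p$ consist of the women that $m$ prefers to $w$ and the men that $w$ prefers to $m$. We obtain $\J_p$ by cutting these women at $m$ and these men at $w$, and then deleting $m$ and $w$. For an agent $a$, let $L_a$ be the set of agents on its list. We obtain $\J_a$ by cutting each of them at $a$ and then deleting $a$.

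\begin{lemma}\label{l:cut}
The pair $p$ is stable in $\J$ if and only if all agents of $B_p$ are stable in $\J_p$. The agent $a$ is not stable in $\J$ if and only if all agents of $L_a$ are stable in $\J_a$.
\end{lemma}

The first statement reduces destabilizing a pair to destabilizing a single agent. The second turns that task into the constructive one of Lemma~\ref{l:def}.

\begin{theorem}\label{t:dec}
\textsc{Pair-Delete-Robustness} can be solved in $\bigO(n^3)$ time.
\end{theorem}
\begin{proof}
Let $p$ be the given pair and $\J=\I_p$. Both constructions commute with the deletion of other agents. Hence, for $D$ disjoint from $p$, the pair is unstable in $\I-D$ if and only if some $a\in B_p\setminus D$ is unstable in $\J-D$. For fixed $a\notin D$, the latter holds if and only if all agents of $L_a\setminus D$ are stable in $\J_a-D$, where $L_a$ is taken in $\J$. By Lemma~\ref{l:def}, one stable matching of $\J_a$ yields a smallest such $D$. We try all $a\in B_p$ and accept if one of the resulting sets has size at most $\ell$.
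\end{proof}

\section{Complexity of Counting Variants}\label{s:count}
We treat exact counting for matchings first, then for pairs and agents, and finally approximate counting.

\subsection{Stable Matchings}
We begin with the lower bound. In an \emph{ordered graph}, edges join men to women, and each agent numbers its neighbors $b_1,b_2,\dots$. A \emph{prefix orientation} gives each edge to one of its endpoints so that each agent takes exactly its edges to $b_1,\dots,b_j$ for some $j\ge0$. A cycle is \emph{rigid} if its edges are alternately labeled \emph{early} and \emph{late}, and each of its agents orders its early edge before its late edge.

\begin{observation}\label{o:rigid}
If every agent on a rigid cycle takes a prefix of its edges, then either men take all edges of the cycle or women do.
\end{observation}
\begin{proof}
Traverse the cycle so that early edges lead from women to men. A woman who takes a late edge also takes the next edge. If a woman takes an early edge, then the man at its other end cannot take the next edge, so a woman does. Being taken by a woman thus propagates around the cycle.
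\end{proof}

As in \cite{BB}, we reduce from the problem in (H1) and use a budget without slack. To make the matching stable from the start, we encode the independent sets in block orders with as \emph{many} inversions as stability allows, and we extract their number by Lemma~\ref{l:block}.

\begin{theorem}\label{t:low}
\textsc{\#Matching-Swap-Robustness} is \#P-hard and, under ETH, cannot be solved in $2^{o(n+\ell)}$ time. Both statements hold even if $M$ matches every agent to their first choice.
\end{theorem}
\begin{proof}
Let $G$ be a bipartite graph with sides $X$ and $Y$. We remove isolated vertices, each of which doubles the number of independent sets, and replace each edge by two parallel edges. Let $h$ be the resulting number of edges.

We build an ordered graph $K$ with a man $m_e$ for each edge $e$. For a vertex $v$ with incident edges $e_1,\dots,e_d$, where $d\ge2$, we add women $w_{v,1},\dots,w_{v,d}$. Woman $w_{v,i}$ has an early edge to $m_{e_i}$ and then a late edge to $m_{e_{i+1}}$, with indices modulo $d$. These edges form a cycle $C_v$. For $e=\{x,y\}$ with $x\in X$, man $m_e$ orders his edges as follows: early in $C_x$, late in $C_x$, early in $C_y$, late in $C_y$. The graph $K$ has $h$ men of degree four, $2h$ women of degree two, and $4h$ edges.

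By Observation~\ref{o:rigid}, a prefix orientation gives each cycle $C_v$ to one gender. The only further condition is that men take $C_x$ whenever they take $C_y$ for a neighbor $y\in Y$ of $x$. Equivalently,
\[
\{x\in X\mid\text{women take }C_x\}\cup\{y\in Y\mid\text{men take }C_y\}
\]
is independent. So the prefix orientations of $K$ are in bijection with the independent sets of $G$.

Give each agent $a$ of $K$ a new partner $M(a)$. Add $12h+1$ dummy couples, and put them into $M$ as well. If $a$ has the neighbors $b_1,\dots,b_d$, the preferences are
\[
a: M(a)\succ b_1\succ\dots\succ b_d\succ\text{all dummies}\succ\cdots,\qquad M(a): a\succ\text{all dummies}\succ\cdots.
\]
Everybody is matched to their first choice. Within $12h$ swaps, no entry behind the dummies can overtake a partner. Together with Lemma~\ref{l:dummy}, this shows that only edges of $K$ can block.

For each agent $a$ of $K$, let $B_a=\{M(a),b_1,\dots,b_d\}$. Let $Z(q)=\sum_\sigma q^{\inv(\sigma)}$, where $\sigma$ ranges over the tuples of block orders under which no edge of $K$ blocks. By Lemma~\ref{l:block}, for $t\le12h$ the matching is stable in exactly $[q^t]Z(q)C(q)$ profiles at distance $t$. Since $C$ is known and has constant term $1$, queries for $t=0,\dots,12h$ reveal $[q^{12h}]Z$.

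The blocks contain $\binom52h+\binom32\cdot2h=16h$ pairs of entries. A tuple with $12h$ inversions therefore leaves exactly $4h$ pairs uninverted. An edge $\{a,b\}$ does not block if and only if $a$ keeps $M(a)$ above $b$ or $b$ keeps $M(b)$ above $a$. Different edges involve different pairs here, and there are $4h$ edges. So for each edge exactly one endpoint does this, and we give the edge to that endpoint. All other pairs are inverted, which means that $a$ orders its block as $b_d\succ\dots\succ b_1$ with $M(a)$ inserted somewhere. Thus $a$ takes a prefix. Conversely, each prefix orientation defines exactly one such tuple. Hence $[q^{12h}]Z$ is the number of independent sets of $G$.

All queries satisfy $n+\ell=\bigO(h)$, so both claims follow from (H1).
\end{proof}

In particular, ETH excludes time $2^{o(\ell)}n^{\bigO(1)}$. We now give a matching algorithm. One agent's swaps can affect pairs with many other agents. However, the changes in two lists \emph{interact} only if each of the two agents moves the other across its own partner. With $t$ swaps, an agent can do this only to the at most $2t$ entries within $t$ positions of its partner, so the interactions are sparse.

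\begin{theorem}\label{t:fpt}
\textsc{\#Matching-Swap-Robustness} and \textsc{\#Blocking Pairs-Swap-Robustness} can be solved in $2^{\bigO(\ell)}n^{\bigO(1)}$ time.
\end{theorem}
\begin{proof}
Let $M$ be any matching. Let $F(q,z)$ be the sum over all profiles of $q^iz^j$, where $i$ is the swap distance from $\I$ and $j$ is the number of pairs blocking $M$. It suffices to compute $F$ in the ring $\mathcal R=\mathbb Q[z,z^{-1}][q]/(q^{\ell+1})$. Elements of $1+q\mathcal R$ are invertible. The series $\log\colon1+q\mathcal R\to q\mathcal R$ and $\exp\colon q\mathcal R\to1+q\mathcal R$ are finite and mutually inverse, and $\log$ turns products into sums.

\emph{Single lists.} For a modified list of an assigned agent $a$, let $T_a$ be the set of entries inverted with $M(a)$. For an unassigned agent, let $T_a=\emptyset$. The \emph{radius} $\rho_a(T)$ of a set $T$ of entries other than $M(a)$ is the largest distance in the original list between $M(a)$ and a member of $T$, with $\rho_a(\emptyset)=0$. There are at most $4^t$ sets of radius at most $t$, and each has at most $2t$ members.

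Let $g_{a,T}(q)$ count the lists with $T_a=T$ by inversions. If $a$ is unassigned, then $g_{a,\emptyset}=[n_a]_q!$. Otherwise, $T$ determines which entries are above $M(a)$. If there are $s$ of them, then
\[
g_{a,T}=q^{c}\,[s]_q!\,[n_a-1-s]_q!,
\]
where $c$ is the number of inversions of the list that keeps the original order within the parts above and below $M(a)$. We have $c\ge\rho_a(T)$, and $c=0$ for $T=\emptyset$.

\emph{Interactions.} For a man-woman pair $\{a,b\}\notin M$, let $x_{ab}=1$ if $a$ is unassigned or prefers $b$ to $M(a)$ in $\I$, and $x_{ab}=0$ otherwise. Put $s_{ab}=1-2x_{ab}$. The indicator that $\{a,b\}$ blocks in a modified profile is
\[
(x_{ab}+s_{ab}\one_{b\in T_a})(x_{ba}+s_{ba}\one_{a\in T_b}).
\]
Let $\Gamma$ be the set of man-woman pairs outside $M$ whose members are both assigned. Let $\beta_0$ be the number of blocking pairs in $\I$, and let $\delta_a(T)=\sum_{b\in T}s_{ab}x_{ba}$. The number of blocking pairs in the modified profile is
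\[
\beta_0+\sum_a\delta_a(T_a)+\sum_{\{a,b\}\in\Gamma}s_{ab}s_{ba}\one_{b\in T_a}\one_{a\in T_b}.
\]
We view a set $E\subseteq\Gamma$ as a graph without isolated vertices and write $E(a)$ for the neighbors of $a$. Define
\[
h_a(S)=\sum_{T\supseteq S}g_{a,T}\,z^{\delta_a(T)},\qquad
\omega(E)=\prod_{\{a,b\}\in E}(z^{s_{ab}s_{ba}}-1)\prod_a\frac{h_a(E(a))}{h_a(\emptyset)},\qquad
\Xi(E)=\sum_{E'\subseteq E}\omega(E').
\]
Here $h_a(\emptyset)\in1+q\mathcal R$, and $h_a(S)$ is divisible by $q^{\rho_a(S)}$ and has at most $4^\ell$ nonzero summands. In $F$, each pair in $\Gamma$ contributes the factor $1+(z^{s_{ab}s_{ba}}-1)\one_{b\in T_a}\one_{a\in T_b}$. Expanding the product of these factors and summing over each $T_a$ separately gives
\begin{equation}\label{e:F}
F=z^{\beta_0}\cdot\prod_a h_a(\emptyset)\cdot\Xi(\Gamma).
\end{equation}

Let $\|E\|=\sum_a\rho_a(E(a))$. Then $|E|\le\|E\|$ and $\|E_1\cup E_2\|\le\|E_1\|+\|E_2\|$. Moreover, $\omega(\emptyset)=1$, the weight $\omega(E)$ is divisible by $q^{\|E\|}$, and $\omega(E_1\cup E_2)=\omega(E_1)\omega(E_2)$ if $E_1$ and $E_2$ share no agent. In particular, $\Xi(E)\in1+q\mathcal R$.

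\emph{The logarithm.} Put $\lambda(E)=\sum_{E'\subseteq E}(-1)^{|E\setminus E'|}\log\Xi(E')$, so that $\lambda(\emptyset)=0$. By M\"obius inversion,
\begin{equation}\label{e:log}
\log\Xi(\Gamma)=\sum_{E\subseteq\Gamma}\lambda(E).
\end{equation}
We claim that $\lambda(E)=0$ unless $E$ is connected and $\|E\|\le\ell$. Suppose first that $E=E_1\cup E_2$ for nonempty sets that share no agent. Then $\log\Xi(E')=\log\Xi(E'\cap E_1)+\log\Xi(E'\cap E_2)$ for all $E'\subseteq E$. Each of the two terms ignores some edge of $E$, so its alternating sum vanishes. For the second condition, expand
\[
\log\Xi(E')=\sum_{j=1}^{\ell}\frac{(-1)^{j+1}}{j}\sum_{\emptyset\ne E_1,\dots,E_j\subseteq E'}\omega(E_1)\cdots\omega(E_j).
\]
The alternating sum over $E'$ retains exactly the tuples with $E_1\cup\dots\cup E_j=E$. Each of their products is divisible by $q^{\|E\|}$, which proves the claim.

\emph{Running time.} A connected set $E$ is determined by one of its agents and the sequence of the sets $E(a)$ in the order of a breadth-first search from that agent, with ties broken in a fixed way. If $\|E\|\le\ell$, the radii of these sets are positive integers with sum at most $\ell$. There are at most $2^\ell$ such sequences of radii, and each allows at most $4^\ell$ sequences of sets. Branching in this way and discarding inconsistent outcomes and duplicates lists the at most $8^\ell n$ relevant sets $E$.

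Each of them has at most $\ell$ edges, so $\lambda(E)$ can be evaluated from its definition with $2^{\bigO(\ell)}n^{\bigO(1)}$ ring operations. We then obtain $F$ from \eqref{e:log} and \eqref{e:F}. The exponents of $z$ and the bit lengths of all coefficients are polynomial in $n$ and $\ell$.
\end{proof}

It follows that the NP-complete decision problem \textsc{Blocking Pairs-Swap-Robustness} \cite{BB} is fixed-parameter tractable as well. For deletions, the answer is different (see Appendix~\ref{a:count} for the proof).

\begin{proposition}\label{p:md}
\textsc{\#Matching-Delete-Robustness} and \textsc{\#Blocking Pairs-Delete-Robustness} are \#W[1]-hard for the parameter $\ell$, even if $M$ is stable in $\I$.
\end{proposition}

\subsection{Stable Pairs and Agents}
One construction with incomplete lists will serve for both pairs and agents. Let $\J$ be such an instance and let $a^*$ be a man. We obtain $\J^{\mathrm A}$ by appending the unacceptable agents to each list, putting $a^*$ last whenever he is appended. To obtain $\J^{\mathrm P}$, we first add a woman $w^*$ with the list $a^*\succ m^*$, add a man $m^*$ who accepts only $w^*$, and append $w^*$ to the list of $a^*$. We then append the unacceptable agents to each list in any order. The next lemma is proved in Appendix~\ref{a:count}.

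\begin{lemma}\label{l:complete}
Let $D$ be a set of agents of $\J$ such that $a^*\notin D$ and $\J-D$ has more men than women. Then the following are equivalent: $a^*$ is stable in $\J-D$; $a^*$ is stable in $\J^{\mathrm A}-D$; and $\{m^*,w^*\}$ is stable in $\J^{\mathrm P}-D$.
\end{lemma}

The obstacle to a hardness proof is that a deletion may hit any part of a gadget. We cannot forbid unwanted deletions, but we can make the wanted ones far more numerous. Let $O$ be a set of \emph{optional} agents of $\J$ with $a^*\notin O$. For $X\subseteq O$, write $\J[X]=\J-(O\setminus X)$. Call $X$ \emph{fatal} if $a^*$ is not stable in $\J[X]$, and let $A_s$ be the number of fatal sets of size $s$.

For $N\ge1$, we construct $\J_N$ as follows. Each $o\in O$ receives $N$ \emph{keepers} of the opposite gender and $N-1$ \emph{rivals} of its own gender. With a fixed order on each group, the lists are
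\[
\text{keeper}: \text{rivals}\succ o,\qquad \text{rival}:\text{keepers},\qquad o:\text{keepers}\succ\text{list of $o$ in $\J$}.
\]
Keepers and rivals are called \emph{guards}. If $\J$ has $n_0$ agents, we also add $2n_0+\ell+1$ men with empty lists, so that men outnumber women after any $\ell$ deletions. The set of non-guards does not depend on $N$. For a deletion set $D$, let $X(D)$ contain those $o\in O$ that lose more keepers than rivals.

\begin{lemma}\label{l:guard}
Let $a^*\notin D$. Then $a^*$ is stable in $\J_N-D$ if and only if he is stable in $\J[X(D)]-D$.
\end{lemma}
\begin{proof}
Take a stable matching of $\J[X(D)]-D$. For each $o$, match its surviving keepers and rivals in their fixed orders. A keeper is left over exactly if $o\notin X(D)$. In that case, match $o$, if it survives, to the first leftover keeper. Such an $o$ prefers its keeper to all agents of $\J$, while for $o\in X(D)$ every surviving keeper prefers its rival to $o$. The fixed orders exclude all other blocking pairs with a guard. So the result is stable in $\J_N-D$.
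\end{proof}

For $t\le\ell$, let $P_t(N)$ be the number of sets $D\not\ni a^*$ of size $t$ such that $a^*$ is not stable in $\J_N-D$. By Lemma~\ref{l:complete}, this is the answer to \textsc{\#Agent-Delete-Robustness} on $\J_N^{\mathrm A}$. It is also the answer to \textsc{\#Pair-Delete-Robustness} on $\J_N^{\mathrm P}$: there $a^*$ may be deleted, but then $m^*$ and $w^*$ rank each other first and form a stable pair. If $\emptyset$ is not fatal, the designated agent and pair are initially stable.

\begin{theorem}\label{t:w1}
\textsc{\#Pair/Agent-Delete-Robustness} and \textsc{\#Pair/Agent-Swap-Robustness} are \#W[1]-hard for the parameter $\ell$. Under ETH, they cannot be solved in $f(\ell)n^{o(\ell)}$ time for any computable $f$. This holds even if the pair or agent is stable in $\I$.
\end{theorem}
\begin{proof}
We first reduce counting $k$-cliques in $G=(V,E)$ to computing $A_\ell$ for $\ell=2k$. We then compute $A_\ell$ with an oracle for any of the four problems.

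\emph{Cliques.} For $i\in[k]$ and $v\in V$, create an optional man $x_{i,v}$ and an optional woman $y_{i,v}$. Agents $x_{i,u}$ and $y_{j,v}$ \emph{conflict} if $i=j$ and $u\ne v$, or if $i\ne j$ and $\{u,v\}\notin E$. The non-optional agents are $a^*$ and women $c_1,\dots,c_k$. With sets ordered arbitrarily, the lists are
\begin{align*}
x_{i,v}&:\text{conflicting women}\succ c_i, & y_{i,v}&:\text{conflicting men},\\
c_i&:\{x_{i,v}\mid v\in V\}\succ a^*, & a^*&: c_1\succ\dots\succ c_k.
\end{align*}
The empty set is not fatal. Divide the optional agents into $2k$ classes by gender and first index, and let $X$ contain one agent from each class. If $X$ has no conflict, matching its men to the women $c_i$ is stable, so $X$ is fatal. Conversely, if $X$ is fatal, a stable matching must give each $c_i$ the unique man $x_{i,v}\in X$. All women of $X$ are then unassigned, and a conflict would block.

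Hence the fatal sets with one agent per class correspond to ordered $k$-cliques. For a set $S$ of classes, let $A^S_{2k}$ be the value of $A_{2k}$ after removing the classes outside $S$. By inclusion-exclusion, $G$ has $\frac1{k!}\sum_S(-1)^{2k-|S|}A^S_{2k}$ cliques of size $k$.

\emph{Delete.} Describe a deletion set by its set $D_0$ of non-guards and the numbers $i_o$ and $j_o$ of deleted keepers and rivals of each $o$. By Lemma~\ref{l:guard},
\[
P_t(N)=\sum\ \prod_{o\in O}\binom N{i_o}\binom{N-1}{j_o},
\]
where the sum ranges over the descriptions of total size $t$ for which $a^*$ is unstable in $\J[\{o\mid i_o>j_o\}]-D_0$. This range does not depend on $N$. So $P_t$ is a polynomial of degree at most $t$, and we interpolate it from queries with $N=1,\dots,t+1$. Only descriptions with $D_0=\emptyset$ contribute to the coefficient of $N^t$. Put
\[
\alpha_1(q)=\sum_{i>j\ge0}\frac{q^{i+j}}{i!\,j!}=q+\cdots,\qquad \alpha_0(q)=\sum_{0\le i\le j}\frac{q^{i+j}}{i!\,j!}=1+\cdots.
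\]
The coefficient of $N^t$ is then $\sum_sA_s\,[q^t]\alpha_1^s\alpha_0^{|O|-s}$. This is $A_t$ plus a known linear combination of $A_0,\dots,A_{t-1}$. We can thus compute $A_0,\dots,A_\ell$ in turn.

\emph{Swap.} We simulate optional agents by swaps as in \cite{BB,BBHN}. Give each $o\in O$ an agent $g_o$ with the list $o\succ g'_o$ and an agent $g'_o$ that accepts only $g_o$. Put $g_o$ at the top of the list of $o$, and add men with empty lists until men outnumber women. Suppose that $o$ and $g'_o$ are swapped in the list of $g_o$ exactly for $o\in X$. Matching $g_o$ to its current first choice, for all $o$, extends every stable matching of $\J[X]$ to a stable matching. So $a^*$ is unstable exactly if $X$ is fatal.

Now complete the lists as for Lemma~\ref{l:complete}, in the version for agents or for pairs. If there are $n_1$ agents at this point, add $(\ell+1)n_1$ dummy couples. In the list of each non-dummy, place $\ell$ dummies between any two consecutive entries, except between the first two entries of each $g_o$, and put the other dummies at the end. Within $\ell$ swaps, only these exceptional pairs can be inverted among the non-dummies. By Lemmas~\ref{l:block}, \ref{l:dummy}, and~\ref{l:complete}, the oracle's answer for distance $t\le\ell$ is $[q^t]\,C(q)\sum_sA_sq^s$. Dividing by $C$ gives $A_\ell$.

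In all cases, we make $4^kk^{\bigO(1)}$ queries with distance at most $2k$ and $(k|V|)^{\bigO(1)}$ agents. The theorem follows from (H2).
\end{proof}

\subsection{Approximation}
Sampling estimates all our stability probabilities up to a small additive error \cite{BB}. We show that relative error is much harder to achieve, beginning with deletions. The gadget below follows the reduction for adding agents in \cite[Theorem~1]{BBHN}, in which an edge man reaches his target only if the relevant vertex women are taken. The guards turn the gap from (H3) into an exponential gap in the count.

\begin{theorem}\label{t:apxdel}
There is a constant $c>0$ such that approximating \textsc{\#Pair/Agent-Delete-Robustness} within $2^{cn}$ is NP-hard, even if the pair or agent is stable in $\I$ and the count is positive.
\end{theorem}
\noindent A positive count lies between $1$ and $2^n$, so on these instances the factor is optimal up to the value of $c$.
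\begin{proof}
Let $G=(V,E)$ and $k\le|V|$ be as in (H3), with $E\neq\emptyset$, and put $\ell=|E|+k$. The instance $\J$ has the man $a^*$, women $w_v$ for $v\in V$, and women $c_e$ for $e\in E$. Its optional agents are men $m_v$ for $v\in V$ and $m_{e,v}$ for $v\in e\in E$. The lists are
\begin{gather*}
m_v: w_v,\qquad m_{e,v}: w_v\succ c_e,\qquad a^*:\{c_e\mid e\in E\},\\
w_v: m_v\succ\{m_{e,v}\mid e\ni v\},\qquad c_e:\{m_{e,v}\mid v\in e\}\succ a^*.
\end{gather*}
The empty set is not fatal. We estimate $P_\ell(N)$ for a constant $N$ chosen below. This number is positive, because deleting all women $c_e$ and any $k$ further agents leaves $a^*$ unassigned.

Suppose that $G$ has a vertex cover of size at most $k$, and hence a cover $Q$ of size exactly $k$. Choose $v(e)\in e\cap Q$ for each edge, and let $X=\{m_v\mid v\in Q\}\cup\{m_{e,v(e)}\mid e\in E\}$. The pairs $\{m_v,w_v\}$ for $v\in Q$ and $\{m_{e,v(e)},c_e\}$ for $e\in E$ form a stable matching of $\J[X]$. So $X$ is a fatal set of size $\ell$. Deleting any one keeper of each of its members shows that $P_\ell(N)\ge N^\ell$.

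Suppose now that every vertex cover has size at least $k+\delta|V|$. Let $D$ be counted by $P_\ell(N)$, and let $\mu$ be a stable matching of $\J[X(D)]-D$. By Lemma~\ref{l:guard}, it leaves $a^*$ unassigned. Let $Q$ be the set of vertices $v$ for which $w_v$ is deleted or assigned in $\mu$. Each surviving $c_e$ is assigned to some $m_{e,v}$, as she would otherwise block with $a^*$. Then $v\in Q$, as $m_{e,v}$ would otherwise block with $w_v$. So $Q$ covers every edge $e$ with $c_e\notin D$.

Each woman $c_e$, and each woman $w_v$ with $v\in Q$, is either deleted or assigned to a man who has lost a keeper. These deletions are distinct, so $|E|+|Q|\le\ell$, that is, $|Q|\le k$. Adding one endpoint of each uncovered edge to $Q$ gives a vertex cover. Therefore $D$ contains at least $\delta|V|$ women $c_e$, and hence at most $\ell-\delta|V|$ guards.

Since $G$ has maximum degree three, $\ell$, $|O|$, and the number of non-guards are $\bigO(|V|)$, independently of $N$. There are at most $2^{\ell+2|O|}$ choices for the numbers $i_o,j_o$. Together with the choice of $D_0$, this gives at most $2^{\gamma|V|}$ descriptions for an absolute constant $\gamma$. For $N=2^{\lceil(\gamma+1)/\delta\rceil}$, we get
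\[
P_\ell(N)\le2^{\gamma|V|}N^{\ell-\delta|V|}\le2^{-|V|}N^\ell.
\]
Both $\J_N^{\mathrm A}$ and $\J_N^{\mathrm P}$ have $n=\bigO(|V|)$ agents. If $c$ is small enough that $2cn<|V|$, an approximation within $2^{cn}$ separates the two cases.
\end{proof}

Finally, we return to matchings under swaps. The FPRAS of \cite{BB} for the unstable profiles has no counterpart for the stable ones unless $\mathrm{NP}=\mathrm{RP}$.

\begin{theorem}\label{t:apxswap}
For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate within $2^{n^{1-\varepsilon}}$ the number of profiles at swap distance exactly $\ell$ from $\I$ in which $M$ is stable. This holds under either one of the restrictions (i) $\ell\le n$, or (ii) $M$ is stable in $\I$.
\end{theorem}
\begin{proof}
We reduce from \textsc{Clique}. Let $G=(V,E)$ with $E\ne\emptyset$ and $2\le k\le|V|$ be given, and put $R=|V|^{\lceil2/\varepsilon\rceil}$. We build an ordered graph $K$ with a man $m_v$ for each vertex and $R$ gadgets for each edge. A gadget for $\{u,v\}$ has its own men $x_u,x_v$ and women $y_u,y_v$. It has the early edges $\{x_u,y_u\}$ and $\{x_v,y_v\}$, the late edges $\{x_u,y_v\}$ and $\{x_v,y_u\}$, and the \emph{links} $\{m_u,y_u\}$ and $\{m_v,y_v\}$. A gadget agent orders its early edge first, then its late edge, and then its link if it has one. So each gadget contains a rigid $4$-cycle. The men $m_v$ order their links arbitrarily.

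Each agent $a$ of $K$ gets a new partner $M(a)$, and $M$ contains one further couple, whose woman we call $f$. In terms of each agent's neighbors $b_1,b_2,\dots$, the preferences are
\begin{align*}
\text{gadget woman }a&:\ b_3\succ b_2\succ b_1\succ M(a)\succ\cdots,\\
\text{gadget man }a&:\ \cdots\succ b_2\succ b_1\succ M(a),\\
m_v&:\ \cdots\succ b_d\succ\dots\succ b_1\succ f\succ M(m_v),
\end{align*}
where $d$ is the degree of $m_v$ in $K$. All other women rank their partner first, and all other men rank their partner last. The blocking pairs of $M$ are exactly the $6R|E|$ edges of $K$. We have $n=8R|E|+2|V|+2$, and we set $\ell=6R|E|+k\le n$.

Suppose that $Q$ is a $k$-clique. Let the men $m_v$ with $v\in Q$ take all their links, and let women take all other links. In a gadget for an edge inside $Q$, give the cycle to either gender. In every other gadget, give it to the women. This defines $2^{R\binom k2}$ prefix orientations. For each of them, let every agent move its partner up just past the neighbors whose edges it takes. This costs one swap per edge and $k$ swaps with $f$. It removes all blocking pairs and creates none. So there are at least $2^{R\binom k2}$ stable profiles at distance $\ell$.

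Suppose now that $G$ has no $k$-clique, and consider a stable profile at distance $\ell$. Each edge $\{a,b\}$ of $K$ has an endpoint $a$ that now prefers $M(a)$ to $b$. Give the edge to such an endpoint, to the man if both qualify, and call the corresponding inversion \emph{used}. Exactly $k$ inversions are unused, and there are at most $n^{3k}$ ways to choose them. Call an agent \emph{dirty} if its list has an unused inversion, and \emph{clean} otherwise. Every used inversion involves the partner. So, once the unused inversions are fixed, each list is determined up to the position of the partner. This leaves at most $n^k$ choices for the lists of the dirty agents, and we fix these as well.

The list of a clean agent is determined by the edges it takes. These form a prefix: if $M(a)$ is above $b_j$, then it is above $b_1,\dots,b_{j-1}$ too, and these inversions must be used. A clean $m_v$ takes no edge, as this would force an inversion involving $f$. Thus the lists of all men $m_v$ are now fixed, and with them the owners of all links.

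At most $k$ gadgets contain a dirty agent, and the cycle of each has at most $16$ orientations. In every other gadget, one gender takes the whole cycle by Observation~\ref{o:rigid}. Unless both $m_u$ and $m_v$ are dirty, a woman takes her link, and so the women take the cycle. The at most $k$ vertices with a dirty man span at most $\binom k2-1$ edges. Hence the number of stable profiles is at most
\[
(16n^4)^k\cdot2^{R(\binom k2-1)}.
\]
Since $n=\bigO(R|V|^2)$, both $n^{1-\varepsilon}$ and $k\log n$ are $o(R)$. For large $|V|$, the two bounds therefore differ by a factor greater than $2^{2n^{1-\varepsilon}}$. This proves the claim under (i).

For (ii), reverse every list. Each man now ranks his partner first, so $M$ is stable. A profile has distance $\ell$ from the original instance exactly if it has distance $\sum_a\binom{n_a}2-\ell$ from the reversed one.
\end{proof}

\section{Conclusion}
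We have determined the parameterized complexity of the eight counting problems of \cite{BB}, strengthened their \#P-hardness theorems to ETH-tight lower bounds and to NP-hardness of approximation, and solved their open decision problem.

Two questions remain. First, Theorem~\ref{t:apxswap} does not give both of its restrictions at once: under (ii), our distance $\ell$ is close to the largest possible one. Can the stability probability of an initially stable matching be approximated efficiently at moderate distances? Second, Proposition~\ref{p:md} uses a distance quadratic in the clique size, so it does not show that exhaustive search is optimal for matchings under deletions.

\appendix
\section{Additional Material for Section~\ref{s:pre}}\label{a:pre}
\begin{proof}[Proof of Lemma~\ref{l:block}]
An entry outside $B_a$ is originally above all of $B_a$ or below all of $B_a$. So permuting $B_a$ within the positions it occupies in a modified list does not change the number of inversions that involve an outside entry. The lists that induce $\sigma_a$ therefore have the generating function $q^{\inv(\sigma_a)}C_a(q)$, where $C_a$ does not depend on $\sigma_a$. Summing over $\sigma_a$ gives $[|B_a|]_q!\,C_a=[n_a]_q!$. Now multiply over all agents.
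\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:dummy}]
Call $d_i$ and $d'_i$ twins. Moving a non-dummy above a twin takes at least $r$ swaps. For $i\ne j$, making $d_i$ and $d'_j$ prefer each other to their twins takes at least $((j-i)\bmod r)+((i-j)\bmod r)=r$ swaps. So neither happens. This proves the first claim, and it shows that adding the twin pairs to a stable matching of the non-dummies gives a stable matching.

Now let $\mu$ be stable in the whole instance. Let $B$ be the set of dummies that prefer their partner in $\mu$ to their twin. Let $B'$ be the set of dummies that are unassigned or prefer their twin. By stability, the twin of a member of $B'$ lies in $B$, so $|B'|\le|B|$. By the first paragraph, $\mu$ maps $B$ injectively into $B'$, and hence onto $B'$. Thus every dummy is matched to a dummy, and the rest of $\mu$ is stable among the non-dummies.
\end{proof}

\section{Additional Material for Section~\ref{s:dec}}\label{a:dec}
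\begin{proof}[Proof of Lemma~\ref{l:def}]
Deleting unassigned agents keeps a stable matching stable, which gives the upper bound. For the lower bound, we show that deleting one agent $x$ reduces the number of unstable agents in $B$ by at most one. This is clear if $x$ is unstable.

Otherwise, let $\mu$ be stable in $\J$ and $\nu$ stable in $\J-\{x\}$. Suppose that $y_0$ is assigned in $\nu$ but not in $\mu$, and follow the alternating path that begins with $y_1=\nu(y_0)$. As $\mu$ is stable, $y_1$ has a partner $y_2=\mu(y_1)$ that it prefers to $y_0$. Unless $y_2=x$, stability of $\nu$ gives $y_2$ a partner $y_3=\nu(y_2)$ that it prefers to $y_1$. The argument now repeats, so the path can end only in $x$. At most one alternating path ends in $x$. Hence at most one agent becomes stable.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:cut}]
Let $\mu$ be a stable matching that contains $p$. Every $b\in B_p$ has a partner that it prefers to the agent at which it is cut, as these two would otherwise block. So $\mu\setminus\{p\}$ is a matching of $\J_p$ that assigns all of $B_p$, and any pair blocking it would block $\mu$.

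Conversely, let $\mu'$ be stable in $\J_p$ and assign all of $B_p$. Every $b\in B_p$ prefers $\mu'(b)$ to the agent at which it was cut and to all agents below that one. So $\mu'\cup\{p\}$ is blocked neither by a pair removed in a cut nor by a pair containing $m$ or $w$. All other acceptable pairs belong to $\J_p$ and do not block either.

The second statement follows by the same two arguments, with $L_a$ in place of $B_p$ and with ``leaves $a$ unassigned'' in place of ``contains $p$''.
\end{proof}

\section{Additional Material for Section~\ref{s:count}}\label{a:count}
\begin{proof}[Proof of Proposition~\ref{p:md}]
It suffices to treat the first problem. Let $G=(V,E)$ and $k$ be given, and put $\kappa=\binom k2$ and $\ell=k+\kappa$. For $R\ge1$, let $M$ consist of one couple $\{m_v,w_v\}$ for each vertex and $R$ couples for each edge. Woman $w_v$ prefers exactly the men of the edges incident to $v$ to her partner. Everybody else ranks their partner first, so $M$ is stable.

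Call an agent \emph{widowed} if it survives and its partner is deleted. A widowed man and a widowed woman always block, and a man who keeps his partner never does. So the restriction of $M$ is stable if and only if
\begin{itemize}
\item[(a)] no man is widowed, or
\item[(b)] no woman is widowed, and both $w_u$ and $w_v$ are deleted whenever a man of an edge $\{u,v\}$ is widowed.
\end{itemize}
We count deletion sets by size. Those satisfying (a) have the generating function $(1+q+q^2)^{n/2}$, and those satisfying both conditions have $(1+q^2)^{n/2}$. Queries with distances $0,\dots,\ell$ thus yield the generating function $\Phi_R$ for (b) modulo $q^{\ell+1}$.

Let $Q$ be the set of vertices $v$ for which $w_v$ is deleted, and let $e(Q)$ be the number of edges inside $Q$. Then
\[
\Phi_R=\sum_{Q\subseteq V}(q+q^2)^{|Q|}\,(1+q+q^2)^{Re(Q)}\,(1+q^2)^{R(|E|-e(Q))}.
\]
Put $\theta=\log\frac{1+q+q^2}{1+q^2}=q+\cdots$ and $S_{i,j}=\sum_{|Q|=i}e(Q)^j$, with $0^0=1$. We obtain
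\[
\frac{\Phi_R}{(1+q^2)^{R|E|}}=\sum_{j\ge0}R^j\,\frac{\theta^j}{j!}\sum_{i\ge0}S_{i,j}\,(q+q^2)^i.
\]
Modulo $q^{\ell+1}$, this is a polynomial in $R$ of degree at most $\ell$, which we interpolate from $R=1,\dots,\ell+1$. For $j\le\kappa$, the coefficient of $R^j$ determines the inner sum modulo $q^{k+1}$, and hence $S_{0,j},\dots,S_{k,j}$ in turn. The number of $k$-cliques is $\sum_{|Q|=k}\binom{e(Q)}{\kappa}$, a known linear combination of $S_{k,0},\dots,S_{k,\kappa}$. The claim follows from (H2).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:complete}]
Completing lists commutes with deleting agents, and it has two further properties. First, a stable matching $\mu$ extends to a stable matching of the completed instance by adding a stable matching $\nu$ of the leftover agents. Indeed, a blocking pair that was acceptable before would block $\mu$, and any other blocking pair would consist of leftover agents and block $\nu$. Second, the originally acceptable pairs in a stable matching of the completed instance form a stable matching of the original instance, because everybody prefers acceptable agents to appended ones.

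Let $\mu$ be stable in $\J-D$. If it assigns $a^*$, so does its extension to $\J^{\mathrm A}-D$. Otherwise, no leftover woman finds $a^*$ acceptable, so all of them rank him last. Since men outnumber women, $\nu$ leaves some man unassigned. If $\nu$ assigned $a^*$, that man would block with the partner of $a^*$. So $a^*$ stays unassigned, and the first two statements are equivalent.

For the third statement, the two properties allow us to consider $\J^{\mathrm P}-D$ before its lists are completed. If $\mu$ assigns $a^*$, then $\mu\cup\{\{m^*,w^*\}\}$ is stable. Conversely, a stable matching that contains $\{m^*,w^*\}$ assigns $a^*$, who would otherwise block with $w^*$. Its remaining pairs form a stable matching of $\J-D$.
\end{proof}

\end{document}
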